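# A Short Proof of the Error Estimates for Stochastic Control Problems with Maximum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bokanowski, Picarelli and Zidani proved an error bound of order $h^{1/4}+|(\Delta x,\Delta y)|/h$ for a semi-Lagrangian approximation of stochastic control problems with running maximum cost. Their assumptions are a compact control set, Lipschitz costs, and bounded coefficients that are Lipschitz in space and $\frac12$-Hölder in time. Under the same assumptions, we give a short proof that needs no viscosity solutions, no continuous-time dynamic programming principle and no perturbed control problem. It rests on a one-step inequality for an explicit function, and gives the sharper bound $h^{1/4}+|\Delta x|/\sqrt h+\Delta y$. The same function yields a short proof of their characterization of the value function by a Hamilton-Jacobi-Bellman (HJB) equation with oblique derivative boundary condition. For that result, the coefficients need only be continuous, and uniformly Lipschitz in space.

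**Keywords:** maximum cost, semi-Lagrangian scheme, error estimate, sup-convolution, oblique derivative boundary condition.

## 1. Introduction

Let $X^u_{t,x}$ be the diffusion driven by a control $u\in\mathcal U$ according to
$$dX(s)=b(s,X(s),u(s))\,ds+\sigma(s,X(s),u(s))\,d\mathcal B(s),\qquad X(t)=x\in\mathbb R^d. \tag{1.1}$$
The object of this paper is the value function
$$\vartheta(t,x,y):=\inf_{u\in\mathcal U}\mathbb E\Big[\psi\Big(X^u_{t,x}(T),\ y\vee\max_{s\in[t,T]}g(X^u_{t,x}(s))\Big)\Big]. \tag{1.2}$$
Such costs occur for lookback options and in reachability analysis under state constraints. They were treated in [1, 4] by $L^p$ approximation of the maximum. Bokanowski, Picarelli and Zidani [6] characterized $\vartheta$ directly by an HJB equation on the epigraph of $g$, and proved that a semi-Lagrangian scheme converges with order $1/4$ in time.

The error analysis of [6] follows Krylov's method of shaking the coefficients [16] (see also [2, 9]). One bound uses a perturbed control problem on an enlarged domain, together with its HJB equation, which comes from a dynamic programming principle. The other uses a perturbed scheme and a comparison principle, proved in an appendix from a construction of Dupuis and Ishii [10].

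For terminal and integral costs there is a probabilistic route, due to Krylov [15] and refined by Jakobsen, Picarelli and Reisinger [12] and by Picarelli and Reisinger [17]. These are the works closest to ours. They too require shaken control problems, as does the recent paper [13]. The order $1/4$ in [5] allows path dependence, but for uncontrolled volatility and costs that are locally Lipschitz in the $L^2$ norm of the path, which excludes (1.2).

Our proof is built on the function $\lambda_\delta$ of (3.1). It is comparable to the norm of $(x,y)$ plus $\delta$, but it does not depend on $y$ in a cone. As a consequence, one step of the scheme increases the mean $\lambda_\delta$-distance between two points by a factor of at most $1+Kh$, *update of the maximum included*. This remains true when one of the two steps is displaced by $\delta$ (Lemma 3.2). That single inequality has three uses:

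- it gives the Lipschitz regularity of the numerical solution;
- it shows that a sup-convolution of the numerical solution can be mollified into a smooth approximate subsolution, boundary condition included;
- it bounds the interpolation and projection errors.

One smooth subsolution construction then serves for both sides of the error estimate. The only outside tools are the formulas of Taylor and Itô and the inequalities of Doob and Gronwall.

Several ideas are borrowed. Mollifying a family of translated subsolutions is Krylov's idea. Verification by Itô's formula and the passage through the Gaussian Euler scheme follow [12, 15, 17]. Sup-convolutions with an exponential weight in time are a standard device for viscosity solutions, and Ishii [11] used sup-convolutions to regularize subsolutions of degenerate equations with variable coefficients. Test functions that are flat in the direction of the boundary condition go back to [10]. Controlling a running maximum by a special function is in the spirit of Burkholder [7]. Our contribution is Lemma 3.2 and its use in place of the perturbed problems.

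Section 2 states the results, and Sections 3 and 4 prove the error estimate. Section 5 and Appendix A, on which that proof does not depend, recover the HJB characterization.

## 2. Formulation of the problem

### 2.1. Setting

Let $\mathcal B$ be a $p$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$. Let $\mathcal U$ be the set of progressively measurable processes with values in a compact set $U\subset\mathbb R^m$. The assumptions are those of [6]:

**(H1)** $b$ and $\sigma$ are continuous on $[0,T]\times\mathbb R^d\times U$, and Lipschitz in $x$ uniformly in $(t,u)$.

**(H2)** $\psi:\mathbb R^{d+1}\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R$ are Lipschitz.

**(H1')** $b$ and $\sigma$ are bounded, and $\frac12$-Hölder in $t$ uniformly in $(x,u)$.

The function $\psi$ need not be bounded or monotone in $y$. After rescaling $t$ and $y$, we may and do assume that $T\le1$ and that $g$ is $1$-Lipschitz. The letter $C$ denotes constants that do not depend on the mesh or on the parameter $\delta$ below.

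We write $z=(x,y)$ and identify $\zeta\in\mathbb R^d$ with $(\zeta,0)$. Set
$$D:=\{y>g(x)\},\qquad Pz:=(x,\,y\vee g(x)),\qquad \mathcal L^u\varphi:=\partial_t\varphi+b\cdot\nabla_x\varphi+\tfrac12\operatorname{Tr}(\sigma\sigma^T\nabla_x^2\varphi),$$
where $b$ and $\sigma$ are evaluated at $(t,x,u)$. Note that $\vartheta(t,z)=\vartheta(t,Pz)$.

### 2.2. The semi-Lagrangian scheme

Let $h=T/N$ and $t_n=nh$. Let $\xi$ be uniformly distributed on the $2p$ vectors of $\mathbb R^p$ that have one coordinate equal to $\pm\sqrt p$ and the others zero. Define
$$\zeta^u(t,x):=h\,b(t,x,u)+\sqrt h\,\sigma(t,x,u)\xi,\qquad S^u(t,z):=Pz+\zeta^u(t,x).$$
The *semi-discrete scheme* of [6] is
$$V^N=\psi\circ P,\qquad V^{n-1}(z)=\inf_{u\in U}\mathbb E\,V^n(S^u(t_n,z)). \tag{2.1}$$
In particular $V^n=V^n\circ P$.

Consider the grid $z_{ij}=(x_i,y_j)=(i\Delta x,j\Delta y)$, $(i,j)\in\mathbb Z^d\times\mathbb Z$, and put $j_i:=\lceil g(x_i)/\Delta y\rceil$. Let $[\,\cdot\,]$ be the interpolation operator on the $x$-grid. Of the properties required of it in [6, (4.13)] we use two: it preserves the order of nodal values, and
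$$|[f]-f|\le C|\Delta x|^2\|\nabla^2f\|_\infty\qquad\text{for Lipschitz }f\in C^2(\mathbb R^d). \tag{2.2}$$
The *fully discrete scheme* is
$$W^N_{ij}=\psi(Pz_{ij}),\qquad W^{n-1}_{ij}=\inf_{u\in U}\mathbb E\,[W^n_{\cdot,\,j\vee j_i}]\big(x_i+\zeta^u(t_n,x_i)\big). \tag{2.3}$$

### 2.3. Summary of the main results

**Theorem 2.1.** *Assume (H1), (H2) and (H1'). For all $0\le n\le N$, all $z\in\mathbb R^{d+1}$ and all $(i,j)$,*
$$|V^n(z)-\vartheta(t_n,z)|\le Ch^{1/4},\qquad |W^n_{ij}-\vartheta(t_n,z_{ij})|\le C\Big(h^{1/4}+\frac{|\Delta x|}{\sqrt h}+\Delta y\Big).$$

Since $h\le1$, this contains Theorems 5.4, 5.5 and 5.6 of [6].

The HJB equation of the problem is
$$-\min_{u\in U}\mathcal L^uw=0\ \text{ in }[0,T)\times D,\qquad -\partial_yw=0\ \text{ on }[0,T)\times\partial D,\qquad w(T,\cdot)=\psi\ \text{ on }\overline D. \tag{2.4}$$
Viscosity solutions of (2.4) are defined in Section 5.

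**Theorem 2.2.** *Assume (H1) and (H2).*

*(i) $\vartheta$ is a continuous viscosity solution of (2.4) with linear growth.*

*(ii) If $\overline w\le C(1+|z|)$ is a subsolution and $\underline w\ge-C(1+|z|)$ is a supersolution, then $\overline w\le\underline w$ on $[0,T]\times\overline D$.*

These are Theorems 3.2 and 3.4 of [6]. Together they identify $\vartheta$ as the unique solution with linear growth.

## 3. Properties of the scheme

In Sections 3 and 4 we assume (H1), (H2) and (H1'). We extend $b$ and $\sigma$ to $t<0$ by their values at $t=0$, and run (2.1) for all $n\le N$ with $t_n\ge-2$.

In this section and in Section 4.1, we use only that $\xi$ is symmetric, with identity covariance and finite fourth moment. The results therefore hold also when $\xi$ is a standard Gaussian vector.

### 3.1. A one-step inequality

For $\delta>0$ define
$$\lambda_\delta(x,y):=\Big(r^6+(y^2-5r^2)_+^3\Big)^{1/6},\qquad r^2:=\delta^2+|x|^2. \tag{3.1}$$
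As a function of $(\delta,x,y)$, this expression is homogeneous of degree one, and it is positive and $C^2$ away from the origin. Hence
$$C^{-1}(\delta+|z|)\le\lambda_\delta(z)\le C(\delta+|z|),\qquad |\nabla\lambda_\delta|\le C,\qquad |\nabla^2\lambda_\delta|\le C/\lambda_\delta. \tag{3.2}$$
Also $\lambda_\delta$ is even and $\lambda_\delta\ge\lambda_\delta(0)=\delta$. Since $(|x|+2\delta)^2\le5r^2$,
$$\lambda_\delta(x,y)\ \text{ is nondecreasing in }|y|\text{, and independent of }y\text{ for }|y|\le|x|+2\delta. \tag{3.3}$$

**Lemma 3.1.** *(i) If $e\in\mathbb R^{d+1}$ and $|e|\le\delta$, then $\lambda_\delta(Pz-e-Pz')\le\lambda_\delta(z-e-z')$.*

*(ii) If a random vector $\eta\in\mathbb R^d$ satisfies $|\mathbb E\eta|\le\kappa\lambda_\delta(z)$ and $\mathbb E|\eta|^2\le\kappa\lambda_\delta(z)^2$, then $\mathbb E\lambda_\delta(z+\eta)\le(1+C\kappa)\lambda_\delta(z)$.*

*Proof.* (i) Write $e=(e_x,e_y)$. The two arguments of $\lambda_\delta$ have the same $x$-component $a=x-e_x-x'$. The $y$-component of $Pz-e-Pz'$ lies between $y-e_y-y'$ and $g(x)-e_y-g(x')$. The latter number has modulus at most $|a|+2\delta$, so (3.3) gives the claim.

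(ii) By (3.2), $|\nabla\lambda_\delta^2|\le C\lambda_\delta$ and $|\nabla^2\lambda_\delta^2|\le C$. Taylor's formula gives $\mathbb E\lambda_\delta(z+\eta)^2\le(1+C\kappa)\lambda_\delta(z)^2$. Take square roots and use Jensen's inequality. $\square$

**Lemma 3.2.** *There is a constant $K$, independent of $h$ and $\delta$, such that for $|e|\le\delta$, $|t-t'|\le\delta^2$ and all $z,z',u$,*
$$\mathbb E\,\lambda_\delta\big(S^u(t,z)-e-S^u(t',z')\big)\le(1+Kh)\,\lambda_\delta(z-e-z'),$$
*where both steps use the same $\xi$.*

*Proof.* The argument on the left is $q+\eta$, with $q=Pz-e-Pz'$ and $\eta=\zeta^u(t,x)-\zeta^u(t',x')$. The values of $b$ and $\sigma$ at $(t,x,u)$ and at $(t',x',u)$ differ by at most $C(|x-x'|+\delta)\le C\lambda_\delta(q)$. Thus $|\mathbb E\eta|\le Ch\lambda_\delta(q)$ and $\mathbb E|\eta|^2\le Ch\lambda_\delta(q)^2$. Apply Lemma 3.1(ii), then Lemma 3.1(i). $\square$

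### 3.2. Regularity

**Proposition 3.3.** *If $0<\delta\le1$ and $|t_n-t_m|\le2\delta^2$, then*
$$|V^n(z)-V^m(z')|\le C\lambda_\delta(z-z').$$
*In particular (take $n=m$ and let $\delta\to0$), the functions $V^n$ are uniformly Lipschitz.*

*Proof.* For $n=m=N$ the bound holds because $\psi\circ P$ is Lipschitz. By (2.1) and Lemma 3.2 with $e=0$, each backward step multiplies the constant by at most $1+Kh$. This settles the case $n=m$.

Now fix $m$, and suppose that $|V^k(z)-V^m(z')|\le A\lambda_\delta(z-z')$ for some $k\le m$ and all $z,z'$. Use $V^m=V^m\circ P$ and Lemma 3.1, with $\kappa=Ch/\delta^2$ and $e=0$:
$$|V^{k-1}(z)-V^m(z')|\le A\sup_u\mathbb E\,\lambda_\delta\big(Pz-Pz'+\zeta^u(t_k,x)\big)\le A\Big(1+\frac{Ch}{\delta^2}\Big)\lambda_\delta(z-z').$$
Over at most $2\delta^2/h$ steps, the product of these factors stays bounded. $\square$

## 4. Error bounds for the semi-Lagrangian scheme

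Throughout this section $\varepsilon:=h^{1/4}$, so that $h\le\varepsilon^2\le1$.

### 4.1. Regularization

We first record the consistency estimate. Let $\phi$ be smooth on $[-h,T]\times\mathbb R^{d+1}$, with
$$|\partial_t^j\nabla_z^k\phi|\le C\varepsilon^{1-2j-k}\qquad\text{for }1\le2j+k\le4. \tag{4.1}$$
The vector $\zeta=\zeta^u(t,x)$ satisfies $\mathbb E\zeta=hb$ and $\mathbb E\zeta\zeta^T=h\sigma\sigma^T+O(h^2)$. Its third moments are $O(h^2)$ because $\xi$ is symmetric, and $\mathbb E|\zeta|^4=O(h^2)$. Expand $\phi$ at $(t,z)$, with a remainder of order four in $x$ and of order two in $t$. For $(t,z)\in[0,T]\times\overline D$ this gives
$$\big|\mathbb E\,\phi(t,S^u(t,z))-\phi(t-h,z)-h\mathcal L^u\phi(t,z)\big|\le Ch^2\varepsilon^{-3}=Ch\varepsilon. \tag{4.2}$$

**Proposition 4.1.** *There is a smooth function $\phi$ on $[-h,T]\times\mathbb R^{d+1}$ that satisfies (4.1) and*

*(a) $|\phi(t_n,\cdot)-V^n|\le C\varepsilon$ for $0\le n\le N$;*

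*(b) $\phi(t,z)\le\phi(t,Pz)$ for all $(t,z)$;*

*(c) $\mathcal L^u\phi\ge-C\varepsilon$ on $[0,T]\times\overline D$, for every $u\in U$.*

*Proof.* Write $\lambda=\lambda_\varepsilon$.

*Step 1: sup-convolution.* Let $R$ be the constant of Proposition 3.3, and put $R_n:=R(1+Kh)^{N-n}\le C$. Define
$$v^n(z):=\sup_{z'\in\mathbb R^{d+1}}\big\{V^n(z')-R_n\lambda(z-z')\big\}.$$
Then $V^n-R_n\varepsilon\le v^n\le V^n$, and $v^n$ is Lipschitz. Let $|e|\le\varepsilon$ and $|t-t_n|\le\varepsilon^2$. For all $z$, $z'$ and $u$, we use in turn (2.1), the definition of $v^n$, and Lemma 3.2:
$$\begin{aligned}V^{n-1}(z')&\le\mathbb E\,V^n(S^u(t_n,z'))\\&\le\mathbb E\,v^n(S^u(t,z)-e)+R_n\,\mathbb E\,\lambda\big(S^u(t,z)-e-S^u(t_n,z')\big)\\&\le\mathbb E\,v^n(S^u(t,z)-e)+R_{n-1}\lambda(z-e-z').\end{aligned}$$
In the same way, Lemma 3.1(i) gives
$$V^n(z')=V^n(Pz')\le v^n(Pz-e)+R_n\lambda(z-e-z').$$
Move the last terms to the left and take the supremum over $z'$:
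$$v^{n-1}(z-e)\le\mathbb E\,v^n(S^u(t,z)-e),\qquad v^n(z-e)\le v^n(Pz-e). \tag{4.3}$$

*Step 2: mollification.* Fix a smooth probability density $\mu$ with compact support in $(0,1)\times\{|e|<1\}$. Put $\mu_\varepsilon(s,e):=\varepsilon^{-d-3}\mu(s/\varepsilon^2,e/\varepsilon)$ and
$$\phi(t,z):=\int v^{\lceil(t-s)/h\rceil}(z-e)\,\mu_\varepsilon(s,e)\,ds\,de.$$
For $t\in[-h,T]$, the indices $n=\lceil(t-s)/h\rceil$ that occur satisfy $n\le N$ and $|t-t_n|\le\varepsilon^2$. With $m=\lceil t/h\rceil$ we have $|t_m-t_n|\le2\varepsilon^2$. By Proposition 3.3, each value $v^n(z-e)$ in the integral is therefore within $C\varepsilon$ of $V^m(z)$. This proves (a). It also proves (4.1), because $\partial_s^j\nabla_e^k\mu_\varepsilon$ has integral zero and $L^1$ norm at most $C\varepsilon^{-2j-k}$.

Integrating the second inequality of (4.3) gives (b). Integrating the first gives $\phi(t-h,z)\le\mathbb E\,\phi(t,S^u(t,z))$ for $t\in[0,T]$, and (c) follows from (4.2). $\square$

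### 4.2. The rate of convergence for the semi-discrete scheme

From now on $V^n$ denotes the solution of (2.1) for the discrete vector $\xi$ of Section 2.2, and $G^n$ the solution for a standard Gaussian $\xi$. We prove the cycle of inequalities
$$V^n\le\vartheta(t_n,\cdot)+C\varepsilon,\qquad \vartheta(t_n,\cdot)\le G^n+C\varepsilon,\qquad G^n\le V^n+C\varepsilon,$$
which gives the first estimate of Theorem 2.1. All three functions are invariant under $P$, so it suffices to consider $z\in\overline D$.

**4.2.1. Lower bound for $\vartheta$.** Let $\phi$ be given by Proposition 4.1 for $V$. By (b), $\partial_y\phi\ge0$ on $\partial D$. For $u\in\mathcal U$ put
$$X=X^u_{t_n,x},\qquad Y(s)=y\vee\max_{[t_n,s]}g(X),\qquad Z=(X,Y).$$
The process $Z$ stays in $\overline D$. The process $Y$ is continuous and nondecreasing, and increases only when $Z\in\partial D$. Since $\sigma$ and $\nabla\phi$ are bounded, Itô's formula and (c) give
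$$\mathbb E\,\phi(T,Z(T))-\phi(t_n,z)=\mathbb E\int_{t_n}^T\mathcal L^{u(s)}\phi(s,Z)\,ds+\mathbb E\int_{t_n}^T\partial_y\phi(s,Z)\,dY\ge-C\varepsilon.$$
By (a) at both ends, $V^n(z)\le\mathbb E\,\psi(Z(T))+C\varepsilon$. Taking the infimum over $u$ proves the first inequality.

**4.2.2. Upper bound for $\vartheta$.** Realize the Gaussian scheme with the vectors $\xi_k=h^{-1/2}(\mathcal B(t_k)-\mathcal B(t_{k-1}))$. Starting from $Z_n=z$, let
$$Z_k=(X_k,Y_k):=S^{u_k}(t_k,Z_{k-1}),\qquad n<k\le N.$$
Here $u_k$ is the first term of a fixed dense sequence in $U$ that attains the infimum defining $G^{k-1}(Z_{k-1})$ to within $h\varepsilon$. It exists by continuity in $u$, and it is $\mathcal F_{t_{k-1}}$-measurable. Summing over $k$ gives
$$\mathbb E\,\psi\Big(X_N,\ y\vee\max_{n\le k\le N}g(X_k)\Big)=\mathbb E\,G^N(Z_N)\le G^n(z)+\varepsilon. \tag{4.4}$$

On $[t_{k-1},t_k)$ set $u(s)=u_k$ and $\bar X(s)=X_{k-1}$, and set $\bar X(T)=X_N$. Let $\hat X$ be the continuous Euler path, which solves (1.1) with the coefficients frozen at $(t_k,X_{k-1},u_k)$ on that interval. Then $\hat X(t_k)=X_k$. Bounding a maximum over the intervals by a sum, we get
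$$\mathbb E\sup_{[t_n,T]}|\hat X-\bar X|^4\le N\cdot Ch^2\le C\varepsilon^4.$$
Let $X=X^u_{t_n,x}$ and $f(s)=\mathbb E\sup_{[t_n,s]}|X-\bar X|^2$. Doob's inequality, applied to the martingale part of $X-\hat X$, yields
$$f(s)\le C\varepsilon^2+C\int_{t_n}^s(f(r)+h)\,dr.$$
Hence $f(T)\le C\varepsilon^2$ by Gronwall's lemma. By (H2), the cost of the control $u$ in (1.2) is within $C\varepsilon$ of the left side of (4.4). This proves the second inequality.

Finally, let $\phi$ be given by Proposition 4.1 for $G$. Use (b), then (c) and (4.2) at the point $Pz$, now with the *discrete* vector $\xi$. For all $z\in\mathbb R^{d+1}$, $u\in U$ and $1\le k\le N$,
$$\phi(t_{k-1},z)\le\phi(t_{k-1},Pz)\le\mathbb E\,\phi(t_k,S^u(t_k,z))+Ch\varepsilon.$$
Comparing with (2.1) gives
$$\sup\big(\phi(t_{k-1},\cdot)-V^{k-1}\big)\le\sup\big(\phi(t_k,\cdot)-V^k\big)+Ch\varepsilon.$$
Since $G^N=V^N$, induction and (a) prove the third inequality. $\square$

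### 4.3. The fully discrete scheme

Put $\delta:=|\Delta x|/\sqrt h+\Delta y$. We show by backward induction that
$$|W^n_{ij}-V^n(z')|\le A_n\lambda_\delta(z_{ij}-z')\qquad\text{for all }i,j\text{ and all }z'\in\mathbb R^{d+1}, \tag{4.5}$$
with $A_N\le C$ and $A_{n-1}\le(1+Ch)A_n$. The case $n=N$ holds because $\psi\circ P$ is Lipschitz.

Assume (4.5) for $n$. The values $W^n_{\cdot,j}$ lie between the nodal values of the two functions $x\mapsto V^n(z')\pm A_n\lambda_\delta((x,y_j)-z')$. By (2.2) and (3.2), the interpolation error of these functions is at most $CA_n|\Delta x|^2/\delta\le CA_nh\delta$. Interpolation preserves order and $\delta\le\lambda_\delta$, so
$$\big|[W^n_{\cdot,j}](x)-V^n(z')\big|\le(1+Ch)A_n\,\lambda_\delta\big((x,y_j)-z'\big)\qquad\text{for all }x,j,z'.$$

The rounding in $y$ is a displacement of the kind allowed by Lemma 3.2. Indeed, $e:=(0,g(x_i)-y_{j_i})$ satisfies $|e|\le\delta$ and
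$$\big(x_i+\zeta^u(t_n,x_i),\ y_{j\vee j_i}\big)=S^u(t_n,z_{ij}+e)-e.$$
Subtracting (2.1) from (2.3), we obtain
$$\begin{aligned}|W^{n-1}_{ij}-V^{n-1}(z')|&\le(1+Ch)A_n\sup_u\mathbb E\,\lambda_\delta\big(S^u(t_n,z_{ij}+e)-e-S^u(t_n,z')\big)\\&\le(1+Ch)(1+Kh)A_n\,\lambda_\delta(z_{ij}-z').\end{aligned}$$
This proves (4.5), with $A_n\le C$. Taking $z'=z_{ij}$ gives $|W^n_{ij}-V^n(z_{ij})|\le C\delta$, which completes the proof of Theorem 2.1. $\square$

*Remark 4.2.* By (4.5), $|W^n_{ij}-V^n(z')|\le C\delta$ for every $z'$ in a cell with vertex $z_{ij}$. So the estimate holds on all of $\mathbb R^{d+1}$ for the piecewise linear or multilinear interpolant of $W^n$.

## 5. The HJB equation

From here on only (H1) and (H2) are assumed. Put $Q:=[0,T]\times\overline D$.

**Definition 5.1.** An upper semicontinuous function $w:Q\to\mathbb R$ is a *subsolution* of (2.4) if the following holds for every $\varphi\in C^{1,2}(\mathbb R\times\mathbb R^{d+1})$. At each local maximum point $(t,z)$ of $w-\varphi$ on $Q$, at least one of these alternatives is true:

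- $\min_u\mathcal L^u\varphi\ge0$;
- $z\in\partial D$ and $\partial_y\varphi\ge0$;
- $t=T$ and $w\le\psi$.

*Supersolutions* are lower semicontinuous, and are defined with local minima and the three inequalities reversed. A *solution* is both a subsolution and a supersolution.

We deduce Theorem 2.2(i) from Theorem 2.1 by the argument of Barles and Souganidis [3]. Part (ii) is proved in Appendix A.

*Proof of Theorem 2.2(i).* Set $X^u_{t,x}(s)=x$ for $s\le t$. The classical moment bounds [14, Section 2.5] state that, uniformly in $u\in\mathcal U$,
$$\mathbb E\sup_s|X^u_{t,x}|^4\le C(1+|x|^4),\qquad \mathbb E\sup_s|X^u_{t,x}-X^u_{t',x'}|^2\le C\big(|x-x'|^2+(1+|x|^2)|t-t'|\big).$$
Hence $\vartheta$ is continuous, and Lipschitz in $z$ uniformly in $t$. Clearly $\vartheta(T,\cdot)=\psi$ on $\overline D$.

*Step 1: approximation.* Define $b_k,\sigma_k$ by projecting $x$ onto the ball of radius $k$ and interpolating affinely in time with step $T/k$. These coefficients satisfy (H1') for each $k$. They have Lipschitz and linear growth constants in $x$ that do not depend on $k$, and they converge locally uniformly to $b,\sigma$. By the inequalities of Doob and Gronwall, the corresponding trajectories $X_k$ satisfy
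$$\mathbb E\sup_s|X_k-X|^2\le C\,\mathbb E\int_t^T\big(|b_k-b|^2+|\sigma_k-\sigma|^2\big)(s,X(s),u(s))\,ds.$$
By the fourth moment bound, the right side tends to $0$ uniformly in $u$, $t$ and bounded $x$. So the value functions $\vartheta_k$ converge to $\vartheta$ locally uniformly. By Theorem 2.1 we can choose $h_k\to0$ such that the solution $V_k$ of (2.1) for $(b_k,\sigma_k,h_k)$ is within $1/k$ of $\vartheta_k$ at the grid times.

*Step 2: passage to the limit.* Let $\vartheta-\varphi$ have a local maximum on $Q$ at $(\bar t,\bar z)$, with $\bar t<T$. We may assume that it is strict on a compact neighbourhood $\mathcal V$ of this point in $Q$. We may also assume that $\bar z\in D$ or $\partial_y\varphi(\bar t,\bar z)<0$, since otherwise there is nothing to prove. In both cases $\varphi(t,Pz)\le\varphi(t,z)$ for all $(t,z)$ near $(\bar t,\bar z)$.

Let $(t_{n-1},z)$ maximize $V_k-\varphi$ among the points of $\mathcal V$ whose time is a grid time. These points converge to $(\bar t,\bar z)$ as $k\to\infty$. For large $k$, every $u$, and each of the $2p$ values $z'$ of $S^u(t_n,z)$, we have $(t_n,Pz')\in\mathcal V$ and
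$$V_k^n(z')-\varphi(t_n,z')\le V_k^n(Pz')-\varphi(t_n,Pz')\le V_k^{n-1}(z)-\varphi(t_{n-1},z).$$
Inserting this in (2.1) gives
$$\inf_u\mathbb E\,\varphi(t_n,S^u(t_n,z))-\varphi(t_{n-1},z)\ge0.$$
Divide by $h_k$ and let $k\to\infty$. Taylor's formula gives $\min_u\mathcal L^u\varphi(\bar t,\bar z)\ge0$. The supersolution property follows by the same argument, with minima and reversed inequalities. $\square$

## Appendix A. Proof of the comparison principle

We use the theorem on sums [8, Theorem 3.2] in the following form. Let $f_1,f_2$ be upper semicontinuous on a locally compact set $Q\subset\mathbb R^l$, and let $\Theta$ be $C^2$. Suppose that $f_1(q_1)+f_2(q_2)-\Theta(q_1,q_2)$ has a maximum on $Q\times Q$ at a given point. Then for every $\kappa>0$ there are symmetric matrices $M_1,M_2$ such that, at this point,
$$(\nabla_{q_i}\Theta,M_i)\in\overline J^{2,+}_Qf_i(q_i),\qquad \operatorname{diag}(M_1,M_2)\le\nabla^2\Theta+\kappa(\nabla^2\Theta)^2. \tag{A.1}$$
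Here $\overline J^{2,+}_Q$ is the closed second order superjet relative to $Q$.

For $0<\delta\le1$ put $\Lambda_\delta:=\lambda_\delta^2/\delta$. If $z\in\partial D$ and $z'\in\overline D$, then $y-y'\le|x-x'|$. By (3.3),
$$\partial_y\Lambda_\delta(z-z')\le0\qquad(z\in\partial D,\ z'\in\overline D). \tag{A.2}$$

*Step 1: the terminal condition.* Fix $z_0\in\overline D$ and let
$$\varphi(t,z)=\Lambda_\delta(z-z_0)-\delta(y-y_0)+A(T-t).$$
The function $\overline w-\varphi$ attains its maximum on $Q$ at some $(t,z)$. Comparison with the value at $(T,z_0)$ shows that $z$ lies in a compact set independent of $A\ge0$. For large $A$ we therefore have $\mathcal L^u\varphi(t,z)<0$. By (A.2), $\partial_y\varphi(t,z)<0$ if $z\in\partial D$. Thus $t=T$ and $\overline w(T,z)\le\psi(z)$. By (3.2) and (H2),
$$\overline w(T,z_0)-\delta\le\psi(z)-\Lambda_\delta(z-z_0)+\delta|z-z_0|\le\psi(z_0)+C\delta.$$
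Hence $\overline w(T,\cdot)\le\psi$. The test function $-\varphi$ gives $\underline w(T,\cdot)\ge\psi$ in the same way.

*Step 2: a barrier.* Let $\chi(z)=\Lambda_1(z-(0,g(0)))-y+c$, with $c$ so large that $\chi\ge1+|z|^2/C$. By (3.2) and the linear growth of $b$ and $\sigma$, we have $\mathcal L^u\chi\le K'\chi$ for some $K'\ge0$. With (A.2), it follows that $\pi(t,z):=\exp((K'+1)(T-t))\,\chi(z)$ satisfies
$$\mathcal L^u\pi\le-1\ \text{ on }Q,\qquad \partial_y\pi\le-1\ \text{ on }[0,T]\times\partial D. \tag{A.3}$$

*Step 3: doubling of variables.* Suppose that $\overline w>\underline w$ somewhere. Put $f_1=\overline w-\beta\pi$ and $f_2=-\underline w-\beta\pi$, with $\beta>0$ so small that $\gamma:=\max_Q(f_1+f_2)>0$. For $0<\tau\le\delta$, let $(t,z,t',z')$ maximize
$$f_1(t,z)+f_2(t',z')-\Theta,\qquad \Theta:=\Lambda_\delta(z-z')+(t-t')^2/\tau.$$
The maximum is at least $\gamma-\delta$. So the maximum points stay in a compact set, and $\Theta\le C$ there, uniformly in $\delta$ and $\tau$. By uniform continuity, we can choose $\tau=\tau(\delta)$ so small that replacing $t$ by $t'$ changes $b$ and $\sigma$ by at most $\delta$ on this compact set.

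As $\delta\to0$, every cluster point of $(t,z,t',z')$ lies on the diagonal. By upper semicontinuity, $\Theta\to0$ and the cluster points realize $\gamma$. By Step 1, $t,t'<T$ for small $\delta$.

Apply (A.1). By (A.2), (A.3) and the evenness of $\Lambda_\delta$, we have $\partial_y(\Theta+\beta\pi)\le-\beta$ if $z\in\partial D$, and $\partial_{y'}(\Theta+\beta\pi(t',z'))\le-\beta$ if $z'\in\partial D$. These strict signs exclude the boundary alternative of Definition 5.1, also for limits of jets. So the differential inequalities hold at both points.

Let $u$ attain the minimum in the supersolution inequality. Write $b,\sigma$ for the coefficients at $(t,x,u)$ and $b',\sigma'$ for those at $(t',x',u)$. With (A.3) we get
$$\partial_t\Theta+b\cdot\nabla_x\Theta+\tfrac12\operatorname{Tr}(\sigma\sigma^TM_1^{xx})\ge\beta,\qquad \partial_{t'}\Theta+b'\cdot\nabla_{x'}\Theta+\tfrac12\operatorname{Tr}(\sigma'\sigma'^TM_2^{xx})\ge\beta,$$
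where $M_i^{xx}$ is the block of $M_i$ for the $x$-variables.

Add these two inequalities. Apply the matrix inequality in (A.1) to the vectors whose $x$- and $x'$-components are corresponding columns of $\sigma$ and $\sigma'$, and whose other components vanish. Letting $\kappa\to0$, we find
$$2\beta\le|b-b'|\,|\nabla\Lambda_\delta(z-z')|+C|\sigma-\sigma'|^2\,|\nabla^2\Lambda_\delta(z-z')|.$$
Now $|b-b'|+|\sigma-\sigma'|\le C(|x-x'|+\delta)\le C\lambda_\delta(z-z')$. So (3.2) gives $2\beta\le C\Lambda_\delta(z-z')\le C\Theta$. This is a contradiction as $\delta\to0$, and Theorem 2.2(ii) is proved. $\square$
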